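# A Short Proof of Exact Recovery for Monotonic Trend with Sparse Jumps

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of Gorinevsky's theorem on recovering a second-order monotonic trend from noise-free data by linear programming. As in that theorem, the slope gain α exceeds one. The proof shows that every optimal trend obeys a backward recursion with only one solution. For three or more samples, recovery is exact if and only if the last input is zero and no interior step carries both a jump and a slope increase. No gaps between events are needed. The condition on the last input is missing from the original statement, which is false without it. For noisy data, the same conditions yield an explicit error bound, provided the penalty is positive and the initial-state weight is positive definite and correctly centered. An example shows that the support need not be preserved.**

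## I. INTRODUCTION

This paper is concerned with trends whose level and rate of growth can only increase. Accumulated damage in a machine is a typical example. Gorinevsky [3] estimates such a trend by Quadratic Programming (QP), with a linear penalty on the jumps and on the slope increases. For exact data, the estimate is given by a Linear Programming (LP) problem.

The main result of [3], Theorem 1 there, says that the LP returns the true jumps and slope increases if they are separated in time. Its proof has four stages. It expresses the cost through a sum with time-dependent weights, bounds partial sums using the separation, sums these bounds by parts, and examines the case of equality. We know of no other proof. Related later work treats efficient monotonic filtering [4], $l_1$ trend filtering [5], and recovery of monotone signals from random measurements [8].

The proof given here needs no weights, summations, or dual variables. It observes that raising the slope at a single interior time lowers the cost whenever the constraints allow it. Hence each interior slope of an optimal trend equals the smaller of its two upper bounds, and the trend can be read off backward in time.

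The ingredients have classical origins. The resulting recursion is a time-reversed form of Lindley's equation for a queue [6], that is, of the one-dimensional reflection map [10]. The connection between linear programs and complementarity conditions was developed by Mangasarian [7] and by Cottle and Pang [2]. The slope is also the quantity bounded by the partial-sum inequalities of [3]. No result of these works is used in the proofs.

The contribution has two parts. The first is the short proof, which covers every case where the conclusion of [3, Theorem 1] is true. The second is a direct derivation of the error estimate in the companion result for noisy data, [3, Theorem 2]. Both statements in [3] need corrections, and a counterexample is given for each correction.

## II. MONOTONIC TREND MODEL

This section recalls the setup of [3]. Let $N$ be the number of samples and put $n=N-1$. The slope $x_1$ and the level $x_2$ evolve for $t=1,\dots,n$ as

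$$x_1(t+1)=x_1(t)+u_1(t), \tag{1}$$

$$x_2(t+1)=x_2(t)+\alpha x_1(t)+u_2(t). \tag{2}$$

Here $u_1(t)\ge0$ is a slope increase and $u_2(t)\ge0$ is a jump. The inputs $u(t)=[u_1(t)\ \ u_2(t)]^T$ are stacked in a vector $U\in\Re^{2n}$. The output $[x_2(1),\dots,x_2(N)]^T$ is linear in $U$ and in the initial state $x(1)$. We write it as $A_NU+B_Nx(1)$.

Given data $Y=[y(1),\dots,y(N)]^T$, the trend estimate solves

$$\frac12\|Y-A_NU-B_Nx(1)\|^2+\frac12\|x(1)-x_0\|_{Q_0}^2+\rho\mathbf 1^TU\to\min \tag{3}$$

over $U\ge0$ and $x(1)\in\Re^2$. In (3), $\|\cdot\|$ is the Euclidean norm, $\|x\|_{Q_0}^2=x^TQ_0x$, and $\mathbf 1$ is the all-ones vector. The weight $Q_0$ is a scaled inverse covariance, so it is positive definite.

## III. ANALYSIS OF THE ESTIMATE

### *Exact data*

Suppose that an input $V\ge0$, with components $v_j(t)$, and an initial state $v_0$ generate the data:

$$Y=A_NV+B_Nv_0. \tag{4}$$

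The recovery problem is the LP

$$\mathbf 1^TU\to\min,\qquad\text{subject to }\ Y=A_NU+B_Nv_0,\quad U\ge0. \tag{5}$$

Theorem 1 of [3] assumes that $\alpha>1$ and that the initial slope is zero. It also assumes that, for $j\ne k$, the components $v_j(t_1)$ and $v_k(t_2)$ are both positive only if $|t_2-t_1|>k$. It concludes that solving (5) gives $U=V$.

This statement needs a condition at the end of the record. A slope increase $v_1(n)$ never reaches the output, so it cannot be recovered. A final jump cannot be recovered either. For example, take $N=3$, $\alpha=2$, and $v_0=0$. The single jump $v_2(2)=2$ produces $Y=[0,0,2]^T$. The single slope increase $u_1(1)=1$ produces the same data at half the cost. The proof in [3] excludes these cases tacitly: it sets $u_1(n)=0$, and it uses the constraint one step after each jump.

Call a vector $U\ge0$ *reduced* if

$$u(n)=0\qquad\text{and}\qquad\min\{u_1(t),u_2(t)\}=0\quad\text{for }1<t<n. \tag{6}$$

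*Theorem 1:* Let $N\ge3$ and $\alpha>1$, and let (4) hold with any $V\ge0$ and any $v_0$. Then (5) has a unique solution $U$, and $U=V$ if and only if $V$ is reduced. The slopes of the solution satisfy $x_1(N)=x_1(n)$ and

$$x_1(t)=\min_{t\le k\le n}\frac{y(k+1)-y(k)}{\alpha},\qquad 1<t\le n. \tag{7}$$

The complete proof is in Appendix A.

The separation assumed in [3], taken at $t_1=t_2$, already gives the second condition in (6). Thus, under the hypotheses of [3, Theorem 1] with $N\ge3$, its conclusion holds exactly when $v(n)=0$. The remaining case $N=2$ is immediate. There the constraint fixes $u_2(1)=v_2(1)$ and optimality gives $u_1(1)=0$, so recovery holds exactly when $v_1(1)=0$.

Theorem 1 also covers trends with no gaps at all. Every step before the last may carry an event.

### *Noisy data*

Now let

$$Y=A_NV+B_Nv_0+\gamma e,\qquad\|e\|_\infty\le1, \tag{8}$$

and take $x_0=v_0$, as in [3]. Theorem 2 of [3] makes two assertions about the solution of (3) for all small $\gamma,\rho\ge0$. The first is that $U$ and $V$ have the same support. The second is that $\|U-V\|=O(\gamma+\rho)$.

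The first assertion is false, even for one interior jump and no noise. Take $N=4$, $\alpha=2$, $Q_0=I$, $v_0=0$, and $\gamma=0$. Let $v_2(2)=1$ be the only nonzero input, so that $Y=[0,0,1,1]^T$. Suppose a minimizer has $x(1)=[a\ \ b]^T$ and only one nonzero input, $u_2(2)=h>0$. Its residual is

$$r=[-b,\ \ -b-2a,\ \ 1-h-b-4a,\ \ 1-h-b-6a]^T.$$

Stationarity in $h$, $b$, and $a$ requires

$$r_3+r_4=\rho,\qquad b=r_1+r_2+r_3+r_4,\qquad a=2(r_2+2r_3+3r_4).$$

These equations give $a=13\rho/17$, $b=-3\rho/17$, and $r=\frac{\rho}{34}[6,-46,43,-9]^T$. The derivative of (3) with respect to $u_1(1)$ is then $\rho-2r_3-4r_4=-8\rho/17$. This contradicts optimality for every $\rho>0$. Spurious change points are also known to occur in $l_1$ trend filtering [9].

The second assertion needs $\rho>0$. At $\gamma=\rho=0$, every feasible point of (5) minimizes (3), and the three-sample example above has more than one. For $\rho>0$, the estimate follows from Theorem 1 with no smallness assumption.

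*Theorem 2:* Let $N\ge3$, $\alpha>1$, and $x_0=v_0$. Let (8) hold with $V$ reduced. Denote the least eigenvalue of $Q_0$ by $\lambda>0$, and put

$$\kappa=\max\{2/\alpha,\ \lambda^{-1/2}\},\qquad K=2n(1+\alpha)\kappa.$$

For all $\gamma\ge0$ and $\rho>0$, every minimizer of (3) has the following properties.

1) $\|U-V\|_1\le\eta$, where $\eta=2K(\sqrt N\,\gamma+K\rho)$.
2) If all positive components of $V$ exceed $2\eta$, then the support of $V$ is the set of indices where $U$ exceeds $\eta$.

*Proof.* Let $Z=A_NU+B_Nx(1)$ and $Z_0=A_NV+B_Nv_0$. Define $E\ge0$ by

$$E^2=\|Z-Z_0\|^2+\|x(1)-v_0\|_{Q_0}^2.$$

First, since $\rho>0$, the vector $U$ solves the LP (5) with data $Z$ and initial state $x(1)$. By Theorem 1, $V$ solves it with data $Z_0$ and initial state $v_0$. Thus (7) describes both slope sequences.

Corresponding increments of $Z$ and $Z_0$ differ by at most $2E\le\alpha\kappa E$. Hence the minima in (7) differ by at most $\kappa E$. (This is the usual Lipschitz estimate for the reflection map [10].) The initial slopes differ by at most $\lambda^{-1/2}E\le\kappa E$. Equations (1) and (2) now give

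$$|u_1(t)-v_1(t)|\le2\kappa E,\qquad|u_2(t)-v_2(t)|\le2\alpha\kappa E.$$

Therefore $\|U-V\|_1\le KE$.

Second, compare the value of (3) at the minimizer with its value at $(V,v_0)$, as in the standard basic inequality for the lasso [1]. Expanding the square gives

$$\frac12E^2\le\gamma e^T(Z-Z_0)+\rho\mathbf 1^T(V-U)\le(\sqrt N\,\gamma+K\rho)E.$$

So $E\le2(\sqrt N\,\gamma+K\rho)$, which proves Property 1. Property 2 follows because each component of $U-V$ is at most $\eta$ in absolute value. Q.E.D.

## APPENDIX A: PROOF OF THEOREM 1

Write $s(t)=x_1(t)$ and $d(t)=[y(t+1)-y(t)]/\alpha$. By (1) and (2), choosing a feasible $U$ is the same as choosing $s(2),\dots,s(N)$, with $s(1)$ fixed by $v_0$, such that

$$u_1(t)=s(t+1)-s(t)\ge0,\qquad u_2(t)=\alpha\,[d(t)-s(t)]\ge0 \tag{9}$$

for $t=1,\dots,n$. A minimizer exists, since the cost is the $l_1$ norm on a closed set containing $V$.

*Every minimizer is reduced.* Otherwise, one of the following changes preserves (9) for small $\varepsilon>0$ and lowers the cost.

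- If $u_1(t),u_2(t)>0$ with $1<t<n$, raise $s(t)$ by $\varepsilon$. This saves $\alpha\varepsilon$.
- If $u_2(n)>0$, raise $s(n)$ and $s(N)$ by $\varepsilon$. This saves $(\alpha-1)\varepsilon$.
- If $u_1(n)>0$, lower $s(N)$ by $\varepsilon$. This saves $\varepsilon$.

*At most one feasible vector is reduced.* Indeed, by (9), the conditions (6) read

$$s(N)=s(n)=d(n),\qquad s(t)=\min\{s(t+1),\,d(t)\}\quad\text{for }1<t<n.$$

This recursion determines $s$ and gives (7).

Hence the minimizer is unique and is the only reduced feasible vector. Since $V$ is feasible, it is the minimizer if and only if it is reduced. Q.E.D.
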